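# How random can supersymmetric time evolution be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hunter-Jones and Liu found that evolution by Wishart Hamiltonians, their model of supersymmetric chaos, fails to form a unitary design. We ask how much of this failure is forced by supersymmetry, optimizing over all ensembles of supercharges in dimension $L$ and over all times. Suppose first that fermion parity is fixed, with sectors of equal dimension, and that $k/L^2\to\kappa<\infty$. The smallest possible $k$-th frame potential is then asymptotic to the Haar value of the group these evolutions generate, times an Euler product $\prod_j(1-r^{2j})^{-1}$ with explicit $r(\kappa)$. The Haar value can be approached precisely when $k=o(L^2)$. If no grading is fixed and the multiplets have dimension $g\ge2$ dividing $L$, exact $k$-designs on $U(L)$ exist for $k\le L/(2g+1)$ and do not exist for $k>L/(2g)$. Our examples are nonlocal and tuned to the evolution time $t$, but lie within $2\pi/t$ of Hamiltonians with Wishart spectrum.

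## 1 Introduction

The supersymmetric Sachdev-Ye-Kitaev (SYK) model [2] is a chaotic system whose Hamiltonian is the square of a random supercharge. Its spectral statistics are described by Wishart-Laguerre ensembles [3]. The randomness of such a system's dynamics can be measured by the frame potential, which takes its Haar value exactly when the evolution forms a unitary $k$-design [4, 5]. For Gaussian Hamiltonians, the frame potential comes close to this value near the dip of the spectral form factor [6].

Hunter-Jones and Liu [1] found different behavior for the Wishart ensemble. Its form factor decays only as $1/t$, and its frame potential does not come down to the Haar value. They asked which features are shared by all supersymmetric chaotic systems, and how to quantify them in information-theoretic terms. Forrester [7] later computed the connected form factor exactly, and showed that the features of the Gaussian case return when the Laguerre parameter is proportional to the dimension.

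This leaves the question of what supersymmetry itself forbids. If the law of the supercharge is arbitrary, how close to Haar-random can the evolution be?

We answer this in two settings. With a fixed fermion parity and sectors of equal dimension, we find the asymptotically exact minimum of the frame potential. Supersymmetry always prevents an exact design, but the relative excess is negligible until $k$ is of order $L^2$. There it is given by the generating function of integer partitions. Without a fixed grading, and with $L$ a multiple of the multiplet dimension $g$, exact designs exist. We determine their largest order up to a factor $1+1/(2g)$ and rounding. For the algebra of the SYK model, that order lies between $\lfloor L/5\rfloor$ and $\lfloor L/4\rfloor$.

We know of no earlier bounds for either optimization problem. The obstructions to designs found for static Hamiltonians [8] and symmetric circuits [9, 10] come from locality, which we do not assume. The closest construction is that of Chen, Docter, Xu, Bouland and Hayden [11]. They show that conjugation-invariant ensembles with small traces are approximate designs, and they introduce the idea of matching prescribed traces by equally weighted points on the circle. We combine that idea with Kane's quadrature theorem [12, 13] to obtain exact designs of order linear in $L$. Our character sums resemble those of two-dimensional Yang-Mills theory on a torus, where Euler products also occur [14, 15].

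Section 2 defines the two settings and states the results. Section 3 computes the optimal frame potential, and Section 4 treats exact designs. Section 5 compares the examples with Wishart matrices, and Section 6 concludes. Two auxiliary estimates are proved in the appendices.

## 2 Setup and overview

### 2.1 Supersymmetry with fixed fermion parity

Let $L=2n$ with $n\ge2$, and fix $(-1)^F=1_n\oplus(-1_n)$. An odd Hermitian supercharge and its evolution have the form

$$
Q=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad e^{-iQ^2t}=A\oplus B,\qquad A=e^{-itXX^\dagger},\quad B=e^{-itX^\dagger X}.
$$

The blocks $A$ and $B$ have the same spectrum. Conversely, every isospectral pair of unitaries arises at any prescribed $t>0$. To see this, write $A=W_1e^{-itE}W_1^\dagger$ and $B=W_2e^{-itE}W_2^\dagger$ with $E\ge0$ diagonal, and take $X=W_1\sqrt E\,W_2^\dagger$.

A *graded supersymmetric ensemble* is therefore any probability measure on isospectral pairs. This includes the supersymmetric SYK model with an even number of Majoranas, at any fixed or random time. The frame potential of an ensemble is

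$$
\mathcal F^{(k)}_{\mathcal E}=\mathbb E_{U,V\sim\mathcal E}\,|\mathrm{Tr}\,U^\dagger V|^{2k},
$$

with $U,V$ independent. Let $\mathcal F^{(k)}_{\min}$ be its infimum over graded supersymmetric ensembles.

These evolutions generate the closed group

$$
G=\{A\oplus B:\det A=\det B\}=U(1)\cdot\big(SU(n)\times SU(n)\big),
$$

since their products include all overall phases and all commutators in either block. We compare with the Haar value $\mathcal F^{(k)}_G$. It is at least the Haar value of the larger group $U(n)\times U(n)$. Appendix A shows that both equal $(1+o(1))2^kk!$ for $k\le L^2/32$.

**Theorem 1.** *Let $L=2n\to\infty$ and $k/L^2\to\kappa\in[0,\infty)$. Then*

$$
\frac{\mathcal F^{(k)}_{\min}}{\mathcal F^{(k)}_G}\longrightarrow\prod_{j=1}^\infty\frac1{1-r^{2j}},\qquad 
r=\begin{cases}\sqrt{2\kappa},&\kappa\le\frac18,\\[4pt] \dfrac{8\kappa}{1+8\kappa},&\kappa\ge\frac18.\end{cases}\tag{1}
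$$

*If $0<\kappa<\infty$, every sequence of graded supersymmetric ensembles attaining this limit has $\mathbb E|\mathrm{Tr}A^j|^2\to j/2$ for each fixed $j\ge1$. If $k/L^2\to\infty$, the ratio diverges.*

It follows that a graded supersymmetric ensemble can come within a factor $1+o(1)$ of the Haar value if and only if $k=o(L^2)$. This holds for either $G$ or $U(n)\times U(n)$. At the threshold, the ramp in each sector of an optimal ensemble has half the Haar slope.

### 2.2 Supersymmetry without a fixed grading

A unitarily invariant ensemble has no preferred grading, and is naturally compared with all of $U(L)$. Consider $\mathcal N\ge2$ Hermitian supercharges satisfying

$$
\{Q_i,Q_j\}=2\delta_{ij}H,\qquad g=2^{\lfloor\mathcal N/2\rfloor},\qquad L=gn.
$$

The model above has $g=2$, with supercharges $Q$ and $i(-1)^FQ$.

Each positive-energy eigenspace carries a Clifford algebra, so its dimension is divisible by $g$. The same holds for the kernel because $g$ divides $L$. Thus $e^{-iHt}$ has eigenvalues $z_1,\dots,z_n$, each repeated $g$ times. Every such unitary arises at any prescribed $t>0$, from $Q_i=W(\sqrt E\otimes\gamma_i)W^\dagger$ with $g\times g$ gamma matrices $\gamma_i$.

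An ensemble is a *$k$-design with relative error $\varepsilon$* if

$$
(1-\varepsilon)\,\mathbb E_{\rm Haar}|\psi|^2\le\mathbb E_{\mathcal E}|\psi|^2\le(1+\varepsilon)\,\mathbb E_{\rm Haar}|\psi|^2\tag{2}
$$

for every homogeneous polynomial $\psi$ of degree $k$ in the entries of $U$. This is the definition of [16], written in terms of Choi matrices. The design is *exact* if $\varepsilon=0$.

**Theorem 2.** *Let $\mathcal N\ge2$, and suppose $g=2^{\lfloor\mathcal N/2\rfloor}$ divides $L$.*

*(a) If $k\le L/(2g+1)$, then for each $t>0$ there is an ensemble of Hamiltonians with $\mathcal N$ supercharges for which $e^{-iHt}$ is an exact $k$-design on $U(L)$.*

*(b) If $k>L/(2g)$, no ensemble of such evolutions is an exact $k$-design. Its relative error is at least*

$$
\tanh\Big[\frac34\Big(1-\frac L{2gk}\Big)\Big].
$$

### Notation

We write $p_j=\mathrm{Tr}A^j$, and $p_\lambda=\prod_ip_{\lambda_i}$ for a partition $\lambda$. Both $p_j$ and $\bar p_j$ are assigned *degree* $j$, and their *charges* are $j$ and $-j$. A polynomial of charge zero is *neutral*.

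Let $\Gamma$ be the law under which the $p_j$ are independent circular complex Gaussians of variance $j$. The theorem of Diaconis and Shahshahani [17], in the form given in [18], states that

$$
\mathbb E_{U(m)}\,p_\lambda\bar p_\mu=\mathbb E_\Gamma\,p_\lambda\bar p_\mu\qquad\text{for }|\lambda|,|\mu|\le m.\tag{3}
$$

A polynomial of degree less than $n$ has the same average on $SU(n)$ as on $U(n)$. Indeed, neutral monomials ignore the overall phase, and the center of $SU(n)$ averages the others to zero. Finally, $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

## 3 Frame potentials for supersymmetric ensembles

### 3.1 Basic setup in representation theory

Overall phases do not affect the frame potential, so we may take $A,B\in SU(n)$. For an irreducible representation $\pi$ of $SU(n)$, let $\chi_\pi$ be its character and $d_\pi$ its dimension. Expand

$$
|\mathrm{Tr}A+\mathrm{Tr}B|^{2k}=\sum_{\pi,\sigma}m_{\pi\sigma}\,\chi_\pi(A)\chi_\sigma(B).
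$$

The left side is a character, so $m_{\pi\sigma}\ge0$. The trivial pair has multiplicity $\mathcal F_G^{(k)}$. For any ensemble,

$$
\mathcal F^{(k)}_{\mathcal E}=\sum_{\pi,\sigma} m_{\pi\sigma}\,\big\|\mathbb E\,\pi(A)\otimes\sigma(B)\big\|_2^2 .
$$

An operator $T$ in dimension $d$ satisfies $\|T\|_2^2\ge|\mathrm{Tr}\,T|^2/d$. Since $A$ and $B$ are isospectral, this gives

$$
\frac{\mathcal F^{(k)}_{\mathcal E}}{\mathcal F^{(k)}_G}\ \ge\ \sum_{\pi,\sigma}w_{\pi\sigma}\,\big|\mathbb E\,\chi_\pi(A)\chi_\sigma(A)\big|^2,\qquad w_{\pi\sigma}=\frac{m_{\pi\sigma}}{\mathcal F_G^{(k)}d_\pi d_\sigma}\ge0.\tag{4}
$$

By Schur's lemma, equality holds if the ensemble is invariant under separate conjugation of the two blocks.

Let $\mathbb P_k$ be the probability measure on $SU(n)\times SU(n)$ with Haar density proportional to $|\mathrm{Tr}A+\mathrm{Tr}B|^{2k}$, and let $\mathbb E_k$ be its expectation. Orthogonality of characters gives

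$$
w_{\pi\sigma}=\mathbb E_k\left[\frac{\chi_\pi(A)}{d_\pi}\,\frac{\chi_\sigma(B)}{d_\sigma}\right].\tag{5}
$$

If $\pi$ has Dynkin labels $\ell_1,\dots,\ell_{n-1}$, define its size by

$$
|\pi|=\sum_m h_m\ell_m,\qquad h_m=\min(m,n-m).
$$

For $n>2D$, the representations of size at most $D$ correspond bijectively to pairs of partitions $(\alpha,\beta)$ with $|\pi|=|\alpha|+|\beta|\le D$. The highest weight is $(\alpha_1,\alpha_2,\dots,0,\dots,-\beta_2,-\beta_1)$. Koike's formula [19] expresses the character, on $U(n)$ as well as $SU(n)$, as a polynomial independent of $n$:

$$
\chi_\pi=S_\pi(p):=\sum_\zeta(-1)^{|\zeta|}\,s_{\alpha/\zeta}(p)\,s_{\beta/\zeta'}(\bar p).\tag{6}
$$

Here the skew Schur functions are written in power sums, and $\zeta'$ is the transposed partition. The polynomial $S_\pi$ has charge $|\alpha|-|\beta|$ and top-degree part $s_\alpha(p)s_\beta(\bar p)$. We call $(\pi,\sigma)$ neutral if the two charges cancel.

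### 3.2 First frame potential

The case $k=1$ shows the mechanism. The nontrivial terms are the adjoint of either block and the two bifundamentals. With $R=\mathbb E|\mathrm{Tr}A|^2$, equation (4) reads

$$
\mathcal F^{(1)}_{\mathcal E}\ge2+\frac{2(R-1)^2}{n^2-1}+\frac{2R^2}{n^2}.
$$

Randomness within a block requires $R=1$, whereas independence of the blocks requires $R=0$. Every $R\in[0,n^2]$ is realized by an invariant ensemble, so minimizing over $R$ gives

$$
\mathcal F^{(1)}_{\min}=2+\frac2{2n^2-1},\qquad\text{attained at }R=\frac{n^2}{2n^2-1}.
$$

Since $\mathcal F_G^{(1)}=2$, no graded supersymmetric ensemble is an exact design of any order.

### 3.3 Weights of small representations

We now let $k/L^2\to\kappa\in[0,\infty]$, setting $r=1$ when $\kappa=\infty$. Write $a=\mathrm{Tr}A/n$ and $b=\mathrm{Tr}B/n$.

**Lemma 3.** *Every fixed neighborhood of $\{a=b,\ |a|=r\}$ has $\mathbb P_k$-probability at least $1-e^{-cn^2}$, for some $c>0$ and all large $n$.*

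*Proof.* The Gross-Witten formula [20], proved in [21], states that for real $s$,

$$
\lim_{n\to\infty}\frac1{n^2}\log\mathbb E_{U(n)}e^{2sn^2\,\mathrm{Re}\,a}=\begin{cases}s^2,&|s|\le\frac12,\\ 2|s|-\frac12\log(2|s|)-\frac34,&|s|\ge\frac12.\end{cases}
$$

The limit is differentiable. The Gärtner-Ellis theorem and rotation invariance therefore give, under Haar measure and for $0\le\rho<1$,

$$
\mathbb P(|a|\ge\rho)=e^{-n^2(I(\rho)+o(1))},\qquad I(\rho)=\begin{cases}\rho^2,&\rho\le\frac12,\\ \frac14-\frac12\log(2-2\rho),&\rho\ge\frac12.\end{cases}\tag{7}
$$

The law of $|a|$ is the same on $SU(n)$. The function $I$ is increasing and strictly convex, and we set $I(1)=\infty$.

Condition on $|a|$ and $|b|$. By invariance under the center, their phases differ by at most $\pi/n$ with probability at least $1/n$. Hence, for fixed $0<\rho<1$,

$$
\mathbb E_{\rm Haar}\Big|\frac{a+b}2\Big|^{2k}\ge\frac1n\Big(\rho\cos\frac\pi{2n}\Big)^{2k}e^{-2n^2(I(\rho)+o(1))}.\tag{8}
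$$

Let $K$ be the complement of the given open neighborhood in the closed unit bidisc.

Suppose $0<\kappa<\infty$. Cover $K$ by finitely many small balls and apply (7) on each. The contribution of $K$ to the left side of (8) has exponential rate at most

$$
\sup_K\Big[8\kappa\log\Big|\frac{a+b}2\Big|-I(|a|)-I(|b|)\Big].
$$

By the triangle inequality and strict convexity, the bracket has its global maximum exactly where $a=b$ and $|a|$ maximizes $4\kappa\log\rho-I(\rho)$. The unique solution of $\rho I'(\rho)=4\kappa$ is the $r$ in (1). The rate on $K$ is thus strictly smaller than the rate in (8) at $\rho=r$.

If $\kappa=0$, bound the weight on $K$ by one, use (7), and take $\rho$ small in (8). If $\kappa=\infty$, then $|a+b|/2\le1-\delta$ on $K$ for some $\delta>0$, and we take $\rho=1-\delta/2$. ∎

Fix $\pi=(\alpha,\beta)$. In (6), the monomial $p_1^{|\alpha|}\bar p_1^{|\beta|}$ has positive coefficient, and every other monomial has fewer factors. Since $|p_j|\le n$, we have uniformly in $A$

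$$
\chi_\pi(A)/d_\pi=a^{|\alpha|}\bar a^{|\beta|}+O(1/n).
$$

Equation (5) and Lemma 3 give

$$
w_{\pi\sigma}\longrightarrow r^{|\pi|+|\sigma|}\qquad\text{for each fixed neutral pair.}\tag{9}
$$

A fixed pair that is not neutral has $w_{\pi\sigma}=0$ for large $n$, because $\mathbb P_k$ is invariant under multiplying both blocks by $e^{2\pi i/n}$.

### 3.4 The lower bound

For $n>2d$, group the terms of (4) by size:

$$
\Sigma_d=\sum_{\substack{|\pi|+|\sigma|=d\\ \text{neutral}}}\big|\mathbb E\,\chi_\pi(A)\chi_\sigma(A)\big|^2.
$$

We evaluate this sum in a basis adapted to supersymmetry.

Let $\mathcal P_d\subset L^2(\Gamma\otimes\Gamma)$ be the polynomials of degree at most $d$ in two sets of variables $p,p'$ and their conjugates. Let $\mathcal W_d$ be the neutral part of $\mathcal P_d\ominus\mathcal P_{d-1}$. By (3) and orthogonality of characters, the products $S_\pi(p)S_\sigma(p')$ are orthonormal. Their top-degree parts form a basis of the homogeneous polynomials of each degree. The neutral products of size $d$ are therefore an orthonormal basis of $\mathcal W_d$.

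It follows that $\Sigma_d$ is the squared norm of the linear functional

$$
\mathcal W_d\ni f\longmapsto\mathbb E_{\mathcal E}\,f\big(p(A),p(A)\big).\tag{10}
$$

We may compute this norm in any orthonormal basis. Introduce the normalized traces and supertraces

$$
u_j=\frac{p_j+p_j'}{\sqrt{2j}},\qquad v_j=\frac{p_j-p_j'}{\sqrt{2j}}.
$$

Under $\Gamma\otimes\Gamma$ these are independent standard complex Gaussians. The change of variables preserves degree and charge.

Let $H_{l,m}(z)$ be the orthonormal complex Hermite polynomials. Each is a combination of the monomials $z^{l-i}\bar z^{m-i}$, $i\ge0$, and $H_{m,m}$ is $(-1)^m$ times the Laguerre polynomial of degree $m$ in $|z|^2$. For a circular Gaussian $z$ of variance $s\ge0$,

$$
\mathbb E\,H_{l,m}(z)=\delta_{lm}(s-1)^m.\tag{11}
$$

The neutral products of degree $d$ of Hermite polynomials in the $u_j$ and $v_j$ form a second orthonormal basis of $\mathcal W_d$.

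In (10), every $v_j$ is zero, whatever the ensemble. By (11) with $s=0$, each basis element $\prod_jH_{m_j,m_j}(v_j)$ contributes exactly one. It has degree $2\sum_jjm_j$, so

$$
\Sigma_{2m}\ge P(m),\tag{12}
$$

where $P(m)$ is the number of partitions of $m$.

All terms in (4) are nonnegative, and only finitely many have a given size. Equations (9) and (12) therefore imply, for every $D$,

$$
\liminf\frac{\mathcal F^{(k)}_{\min}}{\mathcal F_G^{(k)}}\ge\sum_{m\le D}P(m)\,r^{2m}.
$$

Letting $D\to\infty$ proves the lower bound in (1), and proves divergence when $\kappa=\infty$.

The basis element $H_{1,1}(u_j)=|u_j|^2-1$ adds a further $\big(2\,\mathbb E|p_j|^2/j-1\big)^2$ to $\Sigma_{2j}$. For $0<r<1$, this must tend to zero along any sequence attaining the limit (1). That proves the statement about the ramp.

### 3.5 Weights of large representations

For the matching upper bound, we must control the representations omitted above.

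**Lemma 4.** *If $\kappa<\infty$, then*

$$
\lim_{D\to\infty}\limsup_{n\to\infty}\sum_{|\pi|+|\sigma|\ge2D}w_{\pi\sigma}=0.
$$

*Proof.* Only representations whose Dynkin labels are all at most $2k$ can contribute. Call this set $\mathcal I$, so that $|\mathcal I|=e^{O(n\log n)}$. Fix $\rho\in(r,1)$. By Lemma 3, the event $\max(|a|,|b|)>\rho$ contributes $o(1)$ to the sum of (5) over all pairs in $\mathcal I$.

It suffices to show that, uniformly for $|a|\le\rho$,

$$
T_D(A):=\sum_{\pi\in\mathcal I,\ |\pi|\ge D}\frac{|\chi_\pi(A)|}{d_\pi}\le\epsilon_D+o(1),\qquad\epsilon_0<\infty,\quad\epsilon_D\to0.\tag{13}
$$

Indeed, the remaining contribution is at most the average of $T_D(A)T_0(B)+T_0(A)T_D(B)$ over $|a|,|b|\le\rho$.

Put $M=WAW^\dagger$ with $W$ Haar in $U(n)$, and let $\Delta_m$ be the leading $m\times m$ minor of $M$. The diagonal matrix element of $\pi(M)$ on a unit highest weight vector is $\prod_m\Delta_m^{\ell_m}$. Schur's lemma gives

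$$
\frac{|\chi_\pi(A)|}{d_\pi}\le\mathbb E_W\prod_m|\Delta_m|^{\ell_m}.\tag{14}
$$

Complementary principal minors of a unitary have equal modulus, which is at most one. Let $M_m$ be the smaller of the two diagonal blocks obtained by cutting at $m$. It has size $h=h_m$, and the arithmetic-geometric mean inequality gives

$$
|\Delta_m|\le\big(\|M_m\|_2^2/h\big)^{h/2}.
$$

The second Haar moment is $\mathbb E_W|M_{12}|^2=n(1-|a|^2)/(n^2-1)$. Since $h\le n/2$,

$$
\mathbb E_W\|M_m\|_2^2=h-h(n-h)\frac{n(1-|a|^2)}{n^2-1}\le h\,\frac{1+\rho^2}2.
$$

Choose $\eta\in(0,1)$ with $\eta^2>(1+\rho^2)/2$, and call $m$ *bad* if $\|M_m\|_2>\eta\sqrt{h_m}$. If $m$ is not bad, then $|\Delta_m|\le\eta^{h_m}$.

A $\Lambda$-Lipschitz function on $U(n)$ exceeds its mean by $s$ with probability at most $e^{-ns^2/(12\Lambda^2)}$ [22]. The function $W\mapsto\|M_m\|_2$ is 2-Lipschitz. Hence $m$ is bad with probability at most $e^{-cnh_m}$, where $c>0$ depends only on $\rho$ and $\eta$.

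Define $P_2(d)$ and $\epsilon_D$ by

$$
\sum_dP_2(d)y^d=\prod_{j\ge1}(1-y^j)^{-2},\qquad\epsilon_D=\sum_{d\ge D}P_2(d)\eta^d.
$$

Each value of $h_m$ occurs at most twice. If no index is bad, the integrand of (14), summed over $|\pi|\ge D$, is therefore at most $\epsilon_D$.

Otherwise, let $h$ be the largest $h_m$ among the bad indices. A given $h$ occurs with probability at most $2e^{-cnh}$. There are at most $2h$ labels with $h_m\le h$, each taking at most $2k+1$ values. The sum over all other labels is at most $\epsilon_0$. These events contribute at most

$$
2\epsilon_0\sum_{h\ge1}\big[(2k+1)^2e^{-cn}\big]^h=o(1).
$$

This proves (13). ∎

### 3.6 Optimal ensembles

Fix $J$. Draw $A\in SU(n)$ with Haar density

$$
f_J(A)\propto\exp\Big(-\sum_{j\le J}\frac{|\mathrm{Tr}A^j|^2}j\Big),\tag{15}
$$

and let $B$ be the conjugate of $A$ by an independent Haar unitary. This ensemble $\mathcal E_J$ gives equality in (4).

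By (3), the Haar traces converge to $\Gamma$ in moments, and hence in distribution. The normalizing integral in (15) thus tends to $2^{-J}$. For large $n$ we have $f_J\le2^{J+1}$, and Cauchy-Schwarz gives $|\mathbb E\,\chi_\pi\chi_\sigma|\le2^{J+1}$ for every pair. Lemma 4 and (9) now allow us to take the limit term by term:

$$
\lim\frac{\mathcal F^{(k)}_{\mathcal E_J}}{\mathcal F^{(k)}_G}=\sum_dr^d\lim\Sigma_d.
$$

The weight in (15) is a bounded continuous function of finitely many traces. Under $\mathcal E_J$, the $p_j$ therefore converge in moments to independent circular Gaussians, of variance $j/2$ for $j\le J$ and $j$ for $j>J$. In (10), $u_j$ then has limiting variance one for $j\le J$ and two for $j>J$, while $v_j=0$.

By (11), a variable of variance one contributes a factor of one. A variable of degree $j$ and variance zero or two contributes $\sum_mr^{2jm}$. Thus

$$
\lim\frac{\mathcal F^{(k)}_{\mathcal E_J}}{\mathcal F^{(k)}_G}=\prod_{j\ge1}\frac1{1-r^{2j}}\ \prod_{j>J}\frac1{1-r^{2j}}.
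$$

Letting $J\to\infty$ completes the proof of Theorem 1. ∎

The choice $J=0$, which copies a Haar spectrum into both sectors, gives the square of the optimal ratio.

## 4 Designs and supermultiplets

We turn to the setting of Section 2.2, where $L=gn$ and $p_j=\mathrm{Tr}\,U^j$.

### 4.1 The obstruction

Define polynomials $\psi_m$ by the formal power series

$$
\sum_m\psi_m(U)x^m=\det(1-xU)^{1/g}=\exp\Big(-\frac1g\sum_j\frac{p_jx^j}j\Big).
$$

Each $\psi_m$ is homogeneous of degree $m$ in the entries of $U$. Under $\Gamma$, these are the coefficients of the holomorphic multiplicative chaos studied in [23]. Gaussian integration gives $\sum_m\mathbb E_\Gamma|\psi_m|^2y^m=(1-y)^{-1/g^2}$. By (3),

$$
\mathbb E_{\rm Haar}|\psi_m|^2=b_m:=\prod_{j=1}^m\Big(1-\frac{1-g^{-2}}j\Big),\qquad m\le L.
$$

This sequence is positive and strictly decreasing.

For a supersymmetric evolution, the series is the polynomial $\prod_{i\le n}(1-xz_i)$. All the $z_i$ have modulus one, so

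$$
|\psi_m|=|\psi_{n-m}|\quad(0\le m\le n),\qquad\psi_{n+1}=0.\tag{16}
$$

Condition (2) in degree $k$ implies the same condition in every lower degree, as one sees by multiplying by powers of $\sum_{i,j}|U_{ij}|^2/L=1$. If $k>n$, the polynomial $\psi_{n+1}$ forces $\varepsilon\ge1$.

If $n/2<k\le n$, then (16) gives $(1-\varepsilon)b_{n-k}\le(1+\varepsilon)b_k$. The ratio $b_k/b_{n-k}$ has $2k-n$ factors, each at most $e^{-3/(4k)}$. Hence

$$
\frac{1-\varepsilon}{1+\varepsilon}\le\exp\Big[-\frac32\Big(1-\frac n{2k}\Big)\Big],
$$

which proves Theorem 2(b). ∎

### 4.2 The construction

By (3), a Haar unitary of size $k$ already has all the trace moments that a $k$-design requires. We reproduce its first $k$ traces exactly, using $n$ multiplets.

We use Kane's theorem [12], in the form of [13, Proposition 2.1]. Let $\omega\ge0$ be an integrable function on the circle with $\int\omega=n$. Suppose that

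$$
\sup_T\frac{\int|T'|}{\int T\omega}<2,\tag{17}
$$

where $T$ ranges over nonzero nonnegative trigonometric polynomials of degree at most $k$. Then there are $\theta_1,\dots,\theta_n$, not necessarily distinct, such that $\sum_if(\theta_i)=\int f\omega$ for all trigonometric polynomials $f$ of degree at most $k$.

Appendix B proves that these $T$ satisfy

$$
\int|T'|\le\frac{2k}\pi\int T.\tag{18}
$$

Condition (17) therefore holds whenever $\inf\omega>k/\pi$.

Let $V\in U(k)$ have eigenphases $\phi_1,\dots,\phi_k$, and set

$$
\mu_V=\frac1g\sum_{i=1}^k\delta_{\phi_i}+\Big(n-\frac kg\Big)\frac{d\theta}{2\pi}.
$$

This measure has mass $n$. The hypothesis $(2g+1)k\le L$ says that its uniform part has density at least $k/\pi$.

Spread each atom over an arc of length $\delta$, and transfer a fraction $\delta$ of its mass to the uniform part. The resulting density has mass $n$ and infimum greater than $k/\pi$, so Kane's theorem applies. Letting $\delta\to0$ along a convergent subsequence of nodes gives

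$$
g\sum_{l=1}^ne^{ij\theta_l}=\mathrm{Tr}\,V^j,\qquad1\le j\le k.\tag{19}
$$

Choose the lexicographically smallest solution in $[0,2\pi]^n$, which is a measurable function of $V$.

Now draw $V\in U(k)$ and $W\in U(L)$ independently from Haar measure, and put

$$
U=W\big(\mathrm{diag}(e^{i\theta_1},\dots,e^{i\theta_n})\otimes1_g\big)W^\dagger.\tag{20}
$$

Consider a polynomial that is homogeneous of degree $k$ in the entries of $U$ and of degree $k$ in their conjugates. By Schur-Weyl duality, its average under conjugation is a combination of products of traces of words in $U$ and $U^\dagger$. After cancelling factors $UU^\dagger$, it is a combination of the $p_\lambda\bar p_\mu$ with $|\lambda|=|\mu|\le k$.

By (19), these have the same expectations as on $U(k)$. By (3), those are also their expectations on $U(L)$. Thus (20) is an exact $k$-design. Section 2.2 realizes it as a supersymmetric evolution at any prescribed time, which proves Theorem 2(a). ∎

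## 5 Comparison with Wishart matrices

Both families of examples can be placed close to the ensemble of [1].

Write an $n\times n$ complex Gaussian matrix with entry variance $1/n$ as $X_0=W_1\sqrt\Lambda\,W_2^\dagger$. We may take $W_1,W_2$ to be independent Haar unitaries, independent of the Wishart eigenvalues $\lambda_l$. Let $H_0=X_0X_0^\dagger\oplus X_0^\dagger X_0$.

Independently, draw eigenvalues $z_l$ from (15). Raise each $\lambda_l$ to the first $E_l\ge\lambda_l$ satisfying $e^{-itE_l}=z_l$. The supercharge with $X=W_1\sqrt E\,W_2^\dagger$ then generates $\mathcal E_J$ at time $t$, and its Hamiltonian obeys

$$
\|H-H_0\|_{\rm op}\le2\pi/t.
$$

The same rounding realizes (20) within $2\pi/t$ of $W(\Lambda\otimes1_g)W^\dagger$.

If $t\to\infty$ with $L$, however slowly, these Hamiltonians have the Marčenko-Pastur limiting density. At every fixed time $s$, their normalized form factor tends to the slope $J_0^2(2s)+J_1^2(2s)$ found in [1]. Supersymmetry, the limiting density and this slope therefore cannot together rule out a design at a later time.

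## 6 Conclusion and outlook

The failure of Wishart evolution to approach the Haar frame potential is not forced by supersymmetry. With fixed parity and sectors of equal dimension, the unavoidable excess comes from the vanishing of the supertraces of $U,U^2,\dots$. Each contributes one factor of the Euler product (1), and these factors matter only when $k$ reaches order $L^2$. Without a fixed grading, exact designs survive to order linear in $L$.

We have not determined the largest exact order inside the interval from $L/(2g+1)$ to $L/(2g)$, or the analogue of (1) for nonzero Witten index. Our examples are nonlocal and depend on the chosen time. For the supersymmetric SYK model itself we obtain only lower bounds, and it remains open how closely a local supercharge can approach them.

## A Haar values

Let $N(l,m)=\mathbb E_{SU(n)}\,p_1^l\bar p_1^m$. It is symmetric in $l,m$ and vanishes unless $n$ divides $l-m$. We have

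$$
\mathcal F^{(k)}_G=\sum_{l,m}\binom kl\binom kmN(l,m)\,N(k-l,k-m).
$$

The terms with $l=m$ give the Haar value of $U(n)\times U(n)$. Assume $k\le n^2/8$.

The number $N(l,l)$ counts permutations of $l$ letters with no increasing subsequence longer than $n$ [24]. A union bound gives

$$
0\le1-\frac{N(l,l)}{l!}\le\frac{k^{n+1}}{(n+1)!^2}\le\Big(\frac{e^2}8\Big)^{n+1}.
$$

The diagonal terms therefore sum to $(1+o(1))2^kk!$.

Now let $l-m=cn>0$. Let $R$ be the rectangle with $n$ rows and $c$ columns, and let $f^\lambda$ count standard tableaux of shape $\lambda$. Schur-Weyl duality gives

$$
N(l,m)=\sum_{\substack{\mu\vdash m\\ \text{at most }n\text{ rows}}}f^\mu f^{\mu+R}\le\sum_{\lambda\vdash l}f^{\lambda/R}f^\lambda=\frac{l!\,f^R}{(cn)!}\le\frac{l!}{n!^c}.
$$

The second equality computes the dimension of a representation induced from $S_{cn}$ to $S_l$. The last step follows from the hook length formula. Similarly, $N(k-l,k-m)\le(k-m)!/n!^c$. The terms with this value of $c$ sum to at most

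$$
\frac{k!^2\,2^{k-cn}}{(k-cn)!\;n!^{2c}}\le2^kk!\Big(\frac{e^2k}{2n^2}\Big)^{cn}\le2^kk!\;2^{-cn}.
$$

Summing over $c\ge1$, and doubling to include $l<m$, gives $o(2^kk!)$.

## B A Bernstein inequality

We prove (18) for completeness, without claiming priority. It improves the classical $L^1$ Bernstein inequality by a factor $2/\pi$ for nonnegative polynomials.

Write $\langle T\rangle$ for the mean over the circle. Let $\lambda>0$ be the maximum of $\frac12\int|T'|$ over the compact set of nonnegative $T$ of degree at most $k$ and mean one. We must show that $\lambda\le2k$.

Choose a maximizer $T$, translated so that its global maximum is at $0$. Define

$$
\Phi(S)=\frac12\int S'\,\mathrm{sgn}\,T'=\sum_{\text{local maxima of }T}S\ -\sum_{\text{local minima of }T}S.
$$

For every nonnegative $S$ of degree at most $k$ we have $\Phi(S)\le\lambda\langle S\rangle$, with equality at $T$.

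Since $T'(0)=0$, the function $Y=T'\cot(\theta/2)$ is a trigonometric polynomial of degree at most $k$. It satisfies $|Y|\le C\sqrt T$ for some $C$, because $T'^2\le2\|T''\|_\infty T$ and $T(0)>0$. Hence $T+\delta Y+C^2\delta^2/4\ge0$ for every real $\delta$. Comparing first-order terms in $\delta$ gives

$$
\Phi(Y)=\lambda\langle Y\rangle.
$$

Write the even part of $T$ as $T_e=\sum_jc_j\cos j\theta$. The polynomial $Y$ vanishes at every critical point of $T$ other than $0$, and $\langle\sin j\theta\,\cot(\theta/2)\rangle=1$ for $j\ge1$. Therefore

$$
\Phi(Y)=2T''(0)=-2\sum_jj^2c_j,\qquad\langle Y\rangle=-\sum_jjc_j.
$$

Finally, consider

$$
K(\theta)=\frac{T(0)-T_e(\theta)}{1-\cos\theta}=\sum_jc_j\,\frac{1-\cos j\theta}{1-\cos\theta}.
$$

It is nonnegative, nonzero and of degree less than $k$. It has $K(0)=\sum_jj^2c_j$ and $\langle K\rangle=\sum_jjc_j$, so $\lambda=2K(0)/\langle K\rangle$. Since

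$$
K(0)\le\sum_{m=0}^{k-1}K(2\pi m/k)=k\langle K\rangle,
$$

we conclude that $\lambda\le2k$. ∎
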